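\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[breaklinks,colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Short Pathwise Proof of the \textsc{FedFMX} Convergence Bound under Client-Wise Moment Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the \textsc{FedFMX} Convergence Bound}
\institute{}
\maketitle

\begin{abstract}
\textsc{FedFMX}, introduced by Yuan et al., trains a mixture of experts by federated averaging of projected stochastic gradients. Its convergence theorem bounds the mean squared gradient norm by an $\mathcal{O}(T^{-1})$ term plus an error floor. In this paper, we give a one-page proof of that bound, with the original constants and two of the four step-size restrictions removed. We assume a lower-bounded objective, smooth local losses, unbiased gradients of bounded variance, a bounded projection residual, and first- and second-moment limits for each client. The appendix in which Yuan et al.\ spell out their standard assumptions was not available to us, so we take the moment limits from earlier work of their first author that uses the same symbols. The key observation is that, on every sample path, the error of a communication round is bounded in terms of a fraction of itself. This replaces the usual mean-square drift analysis by the triangle inequality. If the moment limits hold only for a randomly drawn client, the same proof works under a modified step-size condition, and an example shows that a modification is then necessary.
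\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Federated Averaging} (FedAvg)~\cite{mcmahan} lets $N$ clients take $E$ local gradient steps each and then averages their models. In \textsc{FedFMX}~\cite{fedfmx}, a routing rule activates only some experts, so each local gradient is first projected onto a subspace. The main theorem of Yuan et al.~\cite[Theorem~1]{fedfmx} states that, for step sizes
\begin{align}\label{eq:original_step}
\eta\le\min\Big\{\frac{1}{2\beta},\ \frac{1}{4\beta E},\ \frac{\kappa}{8\beta E\kappa_G^2},\ \frac{\kappa^2}{48EM_V}\Big\}
\end{align}
and every $T\ge1$, the global iterates satisfy
\begin{align}\label{eq:original_bound}
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla F(\w^t)\|^2
\le{}&\frac{8(F(\w^0)-F(\w^\star))}{\kappa\eta ET}\notag\\
&+6\big(2M+3(\sigma^2+\delta^2)\big)\Big(\frac{2}{\kappa^2}+\frac1\kappa\Big).
\end{align}
Here $\beta$ is the smoothness constant, $\sigma^2$ bounds the gradient noise, $\delta^2$ bounds the energy discarded by the projection, and $\kappa,\kappa_G,M,M_V$ are the constants in the moment limits.

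A proof has to control three effects: (i) \textit{Client Drift}: local gradients are evaluated away from the global model; (ii) \textit{Sampling Noise}: they are random; (iii) \textit{Projection Bias}: part of each gradient is discarded. In~\cite{fedfmx}, the theorem is preceded by an expected local descent lemma and a mean-square drift lemma, and the proofs occupy three appendices. This suggests \textbf{Key Question~I}: \textit{Can one elementary estimate control all three effects?} The statement also involves four moment constants and four step-size restrictions, which leads to \textbf{Key Question~II}: \textit{Which of these does the bound need?}

For Question~\textbf{I}, we treat a round as one inexact gradient step and estimate its error before taking any square or expectation (\S\,\ref{sec:round}). For Question~\textbf{II}, we record the hypotheses that this estimate uses (\S\,\ref{sec:theory}).

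One point about the hypotheses needs stating at the outset. The main text of~\cite{fedfmx} gives the residual assumption in full, but only names the others and refers to an appendix. The version available to us contains no appendices. We use smoothness, unbiasedness and bounded variance in their standard forms. We take the moment limits from Yuan and Wang~\cite[Assumption~2]{fedpcs}, where they are imposed on each client with the same four symbols. Our comparison with the original proof rests on the lemmas stated in the main text of~\cite{fedfmx}. The contributions are the following:
\begin{itemize}
\item Under these hypotheses (Assumptions~\ref{as:smooth}--\ref{as:moment}), we prove \eqref{eq:original_bound} on the whole range \eqref{eq:original_step}, using neither lemma of~\cite{fedfmx}. The moment limits may refer to the raw or to the projected gradients. The complete proof is in Appendices~\ref{app:lemma} and~\ref{app:theorem}.
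\item Under the same hypotheses, the first and fourth restrictions in \eqref{eq:original_step} can be dropped. The proof also gives a bound whose right side contains none of $\kappa,\kappa_G,M,M_V$.
\item If the moment limits are instead imposed on a randomly drawn client, we prove \eqref{eq:original_bound} with the fourth restriction replaced by $8\beta\eta E\sqrt{M_V}\le1$. In that variant, \eqref{eq:original_step} alone does not suffice.
\end{itemize}

\section{Related Work}

\subsection{Convergence of Federated Averaging}
Nonconvex analyses of FedAvg commonly pair an expected descent inequality with a bound on the mean squared client drift. Karimireddy et al.~\cite{scaffold} obtain the drift bound by unrolling a recursion over the local steps. Wang et al.~\cite{fednova} separate the zero-mean noise, sum the squared drifts, and absorb the resulting drift term into the left side. Our absorption step is an unsquared, pathwise version of theirs. Recent analyses, such as~\cite{abc}, keep a separate mean-square drift lemma. The view of a round as a biased gradient step is also well established; see~\cite{unreasonable}. The closest pathwise estimate we know is due to Xiang et al.~\cite{xiang}, who bound the accumulated change of the local gradients by induction and a binomial expansion. Lemma~\ref{lem:round} below needs no induction and allows an arbitrary error in every local step.

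\subsection{Optimization with Biased Gradients}
The moment limits go back to Bottou, Curtis and Nocedal~\cite[Assumption~4.3]{bcn}. Ajalloeian and Stich~\cite{biased} show that SGD converges up to an error floor when its squared bias is at most a fraction of the squared gradient norm plus a constant. We follow their pattern of descent and telescoping. Completing the square in the descent inequality is likewise standard; see, for example,~\cite{page}. Projection bias in federated training is also studied in~\cite{fedlore}. We claim none of these ideas. Our contribution is to combine them so that drift, noise and projection are handled in a single step.

\section{Methodology}
We fix the iteration in \S\,\ref{sec:prelim}, rewrite a round as a single step in \S\,\ref{sec:round}, and compare the approach with the usual one in \S\,\ref{sec:discussion}.

\subsection{Preliminaries}\label{sec:prelim}
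Let $F=\sum_{i=1}^N\lambda_iF_i$ on $\mathbb{R}^d$, where $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. At a point $\w$, client $i$ draws a stochastic gradient $g_i(\w)$ and uses its projection $\hat g_i(\w)=P_{\mathcal{S}_i(\w)}g_i(\w)$ onto the activated subspace. Given a fixed $\w^0$ and a step size $\eta>0$, round $t$ of projected FedAvg is
\begin{align}\label{eq:iteration}
\w_i^{t,0}=\w^t,\qquad
\w_i^{t,e+1}=\w_i^{t,e}-\eta\,\hat g_i^{t,e},\qquad
\w^{t+1}=\sum\nolimits_i\lambda_i\w_i^{t,E},
\end{align}
where $\hat g_i^{t,e}=\hat g_i(\w_i^{t,e})$. Throughout, $i$ ranges over all clients and $e$ over $0,\dots,E-1$. The subspace may depend on the current sample and on the past. Nothing else about the routing rule is needed.

\subsection{A Round as One Inexact Step}\label{sec:round}
Put $\gamma=\eta E$. Then \eqref{eq:iteration} gives
\begin{align}\label{eq:round}
\w^{t+1}=\w^t-\gamma\bu_t,\qquad
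\bu_t=\sum\nolimits_{i,e}\frac{\lambda_i}{E}\,\hat g_i^{t,e}.
\end{align}
We compare $\bu_t$ with $\nabla F(\w^t)$ through two weighted averages:
\begin{align}\label{eq:quantities}
\varepsilon_t=\sum\nolimits_{i,e}\frac{\lambda_i}{E}\,\|\hat g_i^{t,e}-\nabla F_i(\w_i^{t,e})\|,\qquad
H_t=\sum\nolimits_i\lambda_i\|\nabla F_i(\w^t)\|.
\end{align}
The \textit{oracle error} $\varepsilon_t$ contains both the sampling noise and the projection residual. The quantity $H_t$ is the average size of the local gradients at the start of the round.

\subsection{Discussion}\label{sec:discussion}
The distance of a client from $\w^t$ is at most the length of its path. That length is in turn controlled by $\|\nabla F_i(\w^t)\|$ and by the very error we want to bound, so the estimate closes after one use of smoothness. There is no local descent inequality, no recursion over local steps, and no splitting of the update into a mean and a martingale part. The objective values telescope on each sample path, and the expectation is taken afterwards.

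This is possible because the floor in \eqref{eq:original_bound} does not decrease with $\eta$, $E$ or $N$, so no cancellation of noise is required. Bounds that do exhibit such a decrease, as in~\cite{scaffold,fednova,abc}, use that cancellation, and we do not reprove them.

\section{Theoretical Analysis}\label{sec:theory}
In the assumptions below, expectations are conditional on everything that precedes the gradient evaluation in question. The proofs are given in Appendices~\ref{app:lemma}--\ref{app:corollary}.

\begin{assumption}\label{as:smooth}
(Smoothness) Each $\nabla F_i$ is $\beta$-Lipschitz with $\beta>0$, and $F(\w)\ge F(\w^\star)$ for all $\w$.
\end{assumption}

\begin{assumption}\label{as:noise}
(Unbiased Gradients) For all $i$ and $\w$, we have $\Ex g_i(\w)=\nabla F_i(\w)$ and $\Ex\|g_i(\w)-\nabla F_i(\w)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:residual}
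(Bounded Residual~\cite{fedfmx}) For all $i$ and $\w$, we have $\Ex\|g_i(\w)-\hat g_i(\w)\|^2\le\delta^2$, where $\delta\ge0$.
\end{assumption}

\begin{assumption}\label{as:moment}
(Client-Wise Moment Limits~\cite{bcn,fedpcs}) Let $d_i^t$ denote either $g_i(\w^t)$ or $\hat g_i(\w^t)$. There are constants $\kappa_G\ge\kappa>0$ and $M,M_V\ge0$ such that, for all $i$ and $t$,
\begin{align}
\langle\nabla F(\w^t),\Ex d_i^t\rangle&\ge\kappa\|\nabla F(\w^t)\|^2,\label{eq:align}\\
\|\Ex d_i^t\|&\le\kappa_G\|\nabla F(\w^t)\|,\label{eq:size}\\
\Ex\|d_i^t-\Ex d_i^t\|^2&\le M+M_V\|\nabla F(\w^t)\|^2.\label{eq:variance}
\end{align}
\end{assumption}

The only lemma is deterministic: it holds for arbitrary vectors $\hat g_i^{t,e}$ in \eqref{eq:iteration}.

\begin{lemma}\label{lem:round}
\textbf{Round Error.} If each $\nabla F_i$ is $\beta$-Lipschitz and $\beta\gamma\le\frac14$, then
\begin{align}\label{eq:round_error}
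3\,\|\bu_t-\nabla F(\w^t)\|\le4\varepsilon_t+4\beta\gamma H_t.
\end{align}
\end{lemma}

\begin{theorem}\label{thm:main}
\textbf{Global Convergence.} Let Assumptions~\ref{as:smooth}--\ref{as:moment} hold, and let
\begin{align}\label{eq:step}
\eta\le\min\Big\{\frac{1}{4\beta E},\ \frac{\kappa}{8\beta E\kappa_G^2}\Big\}.
\end{align}
Then, for every $T\ge1$, the iterates \eqref{eq:iteration} satisfy \eqref{eq:original_bound}. They also satisfy
\begin{align}\label{eq:new_bound}
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla F(\w^t)\|^2
\le\frac{3(F(\w^0)-F(\w^\star))}{\eta ET}+17(\sigma^2+\delta^2).
\end{align}
\end{theorem}

Every step size allowed by \eqref{eq:original_step} satisfies \eqref{eq:step}. The proof of Theorem~\ref{thm:main} never uses the variance limit \eqref{eq:variance}. That limit does matter if the moments are also taken over the choice of client, because it then measures heterogeneity. The same proof covers this variant.

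\begin{corollary}\label{cor:average}
\textbf{Client-Averaged Moments.} Let Assumptions~\ref{as:smooth}--\ref{as:residual} hold. In Assumption~\ref{as:moment}, replace $d_i^t$ by $d_I^t$, where $I$ is an independent index with $\Pr(I=i)=\lambda_i$ and the expectations include $I$. If $\eta$ satisfies \eqref{eq:step} and $8\beta\eta E\sqrt{M_V}\le1$, then \eqref{eq:original_bound} holds, and \eqref{eq:new_bound} holds with $M$ added to its right side.
\end{corollary}

\section{Numerical Example}\label{sec:example}
An exact computation shows that, under the client-averaged hypotheses of Corollary~\ref{cor:average}, condition \eqref{eq:original_step} does not imply \eqref{eq:original_bound}.

\smallskip\noindent\textbf{Setup.}\ Take $d=1$, $N=E=2$, $\lambda_1=\lambda_2=\frac12$, exact gradients and no projection. With $c=192$, let
\begin{align*}
F_1(w)=17c\,w^2,\qquad F_2(w)=-16c\,w^2,\qquad \eta=\frac{1}{545c}.
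\end{align*}
Then $F(w)=cw^2/2$, $w^\star=0$, $\beta=34c$ and $\sigma=\delta=0$. The gradient of a random client has mean $F'(w)$ and variance $33^2F'(w)^2$. Hence the averaged limits hold with $\kappa=\kappa_G=1$, $M=0$ and $M_V=1089$. The four entries of \eqref{eq:original_step} are the reciprocals of $68c$, $272c$, $544c$ and $544.5c$, so $\eta$ is admissible.

\smallskip\noindent\textbf{Result.}\ Each round multiplies the global iterate by
\begin{align*}
\frac12\Big(1-\frac{34}{545}\Big)^2+\frac12\Big(1+\frac{32}{545}\Big)^2
=\frac{511^2+577^2}{2\cdot545^2}=1.
\end{align*}
From $w^0=1$, the left side of \eqref{eq:original_bound} equals $c^2$ for every $T$, while the right side tends to zero. This does not conflict with Theorem~\ref{thm:main}, since the second client violates \eqref{eq:align}. A related failure of local SGD, for step sizes $\eta\ge2/(\beta E)$, appears in~\cite{qin}.

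\section{Conclusion}
Under smoothness, bounded noise and residual, and client-wise moment limits, the \textsc{FedFMX} convergence bound follows from one pathwise estimate and the standard descent inequality. The argument keeps the original constants and needs only two of the four step-size restrictions. Under client-averaged moment limits, it applies once the restriction involving $M_V$ is replaced by $8\beta\eta E\sqrt{M_V}\le1$.

\appendix

\section{Proof of Lemma~\ref{lem:round}}\label{app:lemma}
Let $r_i=\frac1E\sum_e\|\hat g_i^{t,e}-\nabla F_i(\w^t)\|$ and $r=\sum_i\lambda_ir_i$, so that $\|\bu_t-\nabla F(\w^t)\|\le r$. Bounding distance by path length, every local iterate satisfies
\begin{align*}
\|\w_i^{t,e}-\w^t\|\le\eta\sum_{s=0}^{E-1}\|\hat g_i^{t,s}\|\le\gamma\big(\|\nabla F_i(\w^t)\|+r_i\big).
\end{align*}
Add and subtract $\nabla F_i(\w_i^{t,e})$ in each term of $r$. The Lipschitz condition gives
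\begin{align*}
r\le\varepsilon_t+\beta\sum\nolimits_{i,e}\frac{\lambda_i}{E}\|\w_i^{t,e}-\w^t\|\le\varepsilon_t+\beta\gamma H_t+\frac r4.
\end{align*}
Hence $3r\le4\varepsilon_t+4\beta\gamma H_t$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}
Write $G_t=\|\nabla F(\w^t)\|$. Condition \eqref{eq:step} and $\kappa\le\kappa_G$ give $\beta\gamma\le\frac14$ and $\beta\gamma\kappa_G\le\frac18$. For either choice of $d_i^t$, unbiasedness, Assumption~\ref{as:residual} and Jensen's inequality give
\begin{align}\label{eq:mean}
\|\Ex d_i^t-\nabla F_i(\w^t)\|\le\delta,
\end{align}
where $\Ex d_i^t$ is the conditional mean in Assumption~\ref{as:moment}. By \eqref{eq:size}, we get $H_t\le\kappa_GG_t+\delta$. Lemma~\ref{lem:round} therefore yields
\begin{align}\label{eq:relative}
3\,\|\bu_t-\nabla F(\w^t)\|\le G_t+4\varepsilon_t+\delta.
\end{align}

\noindent\textbf{Descent.}\ Since $\nabla F$ is $\beta$-Lipschitz, $F(\w+\boldsymbol{v})\le F(\w)+\langle\nabla F(\w),\boldsymbol{v}\rangle+\frac\beta2\|\boldsymbol{v}\|^2$ for all $\w,\boldsymbol{v}$. Apply this to \eqref{eq:round} and use $\beta\gamma\le1$:
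\begin{align}
F(\w^{t+1})-F(\w^t)
&\le-\gamma\langle\nabla F(\w^t),\bu_t\rangle+\frac\gamma2\|\bu_t\|^2\notag\\
&=\frac\gamma2\big(\|\bu_t-\nabla F(\w^t)\|^2-G_t^2\big)
\le\frac\gamma3\Big(8\varepsilon_t^2+\frac{\delta^2}{2}-G_t^2\Big).\label{eq:descent}
\end{align}
The last step is \eqref{eq:relative} together with $(x+y+z)^2\le3(x^2+y^2+z^2)$. Summing over $t$ and using $F(\w^T)\ge F(\w^\star)$, we obtain, almost surely,
\begin{align}\label{eq:pathwise}
\frac1T\sum_{t=0}^{T-1}G_t^2\le\frac{3(F(\w^0)-F(\w^\star))}{\gamma T}+\frac8T\sum_{t=0}^{T-1}\varepsilon_t^2+\frac{\delta^2}{2}.
\end{align}
By Assumptions~\ref{as:noise} and~\ref{as:residual}, each error $\hat g_i-\nabla F_i=(g_i-\nabla F_i)+(\hat g_i-g_i)$ has mean squared norm at most $2(\sigma^2+\delta^2)$. As $\varepsilon_t$ is a convex combination of the norms of such errors, $\Ex\varepsilon_t^2\le2(\sigma^2+\delta^2)$. Taking expectations in \eqref{eq:pathwise} proves \eqref{eq:new_bound}.

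\smallskip\noindent\textbf{The original constants.}\ If $\kappa\le2$, then $8/\kappa\ge3$ and $2/\kappa^2+1/\kappa\ge1$. The floor in \eqref{eq:original_bound} is then at least $12M+18(\sigma^2+\delta^2)$, so \eqref{eq:new_bound} implies \eqref{eq:original_bound}. If $\kappa>2$, average \eqref{eq:align} with the weights $\lambda_i$ and use \eqref{eq:mean} to get $\kappa G_t^2\le G_t^2+\delta G_t$. Thus $G_t\le\delta/(\kappa-1)\le2\delta/\kappa$ for every $t$. The floor in \eqref{eq:original_bound} is at least $36\delta^2/\kappa^2$, so \eqref{eq:original_bound} holds in this case too. \qed

\section{Proof of Corollary~\ref{cor:average}}\label{app:corollary}
By \eqref{eq:mean}, Jensen's inequality and the averaged forms of \eqref{eq:size} and \eqref{eq:variance},
\begin{align*}
H_t\le\delta+\big(\Ex\|d_I^t\|^2\big)^{1/2}\le\delta+\sqrt M+\big(\kappa_G+\sqrt{M_V}\big)G_t.
\end{align*}
The step-size conditions give $\beta\gamma\le\frac14$ and $\beta\gamma(\kappa_G+\sqrt{M_V})\le\frac14$. Hence \eqref{eq:relative}--\eqref{eq:pathwise} hold with $\delta+\sqrt M$ in place of $\delta$, and the bound on $\Ex\varepsilon_t^2$ is unchanged. Since $\frac12(\delta+\sqrt M)^2\le\delta^2+M$, we obtain \eqref{eq:new_bound} with an additional $M$. The last paragraph of Appendix~\ref{app:theorem} leaves room for this term and uses \eqref{eq:align} only in averaged form, so it again gives \eqref{eq:original_bound}. \qed

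\end{document}
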